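# Sharp Rates for Exact-Lipschitz Flows: A Schwarzian Barrier and How to Remove It

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact-Lipschitz Flows (ELF) are known to be universal approximators, but the known theorem gives no rate, yields only weak convergence of distributions, and does not say what stacking adds. We determine the optimal error of a stack with $N$ hidden units, including its leading constant, at every depth $L\ge2$ and at unbounded depth. The error scales as $N^{-3}$ in the uniform norm and as $N^{-4}$ in KL divergence, and depth enters only through a variant of the Schwarzian derivative. No depth improves the KL exponent for any smooth positive density whose conditionals are not Gaussian. We then remove this barrier: after one fixed elementwise preprocessing map, $L$ blocks attain uniform error $O(N^{-L-2})$, which is optimal, and KL divergence $O(N^{-2L-2})$.

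## 1 Introduction

Many normalizing flows are universal approximators; however, universality does not tell us how large a flow must be, or whether a fixed budget is better spent on width or on depth.

Gopal (2021) introduced ELF, a one-dimensional residual flow whose Lipschitz constant can be computed exactly, together with its autoregressive version ELF-AR. The main theorem of that paper (Theorem A.1 there, with Lemma A.2) shows that one ELF-AR block approximates smooth increasing triangular maps uniformly on cubes. This gives universality for weak convergence of distributions. The paper closes by asking whether stacking autoregressive flows brings any benefit.

In this paper, we replace that theorem with sharp quantitative ones, and we answer the question for ELF stacks that share a coordinate order. We find the exact asymptotic error for triangular maps (Theorem A.1) and for distributions in KL divergence, the loss used in training (Theorem A.2). The formulas expose an obstruction that survives at every depth. Further, we show that a preprocessing map with no trainable parameters removes it, after which each additional block gains one order of approximation (Theorem A.3).

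## 2 Related Work

### 2.1 Flows

Universality was proved for neural autoregressive flows by Huang et al. (2018), and for coupling flows by Teshima et al. (2020) and Koehler et al. (2021). Ishikawa et al. (2023) extended the theory to stronger topologies. Iske and Schönlieb (2026) showed that bi-Lipschitz flows are dense in $L^1$, with KL convergence for Gaussian convolutions.

Rates for triangular transport were given by Zech and Marzouk (2022) and Baptista et al. (2023). These are upper bounds for other model classes, and for analytic targets they can be exponential. Kong and Chaudhuri (2020) proved depth lower bounds for local planar and Householder flows. Cheng et al. (2026) identified the minimal time horizon of a continuous flow with a geodesic distance, a cost that does not count hidden units. To our knowledge, the optimal error constant of a stacked flow has not previously been determined as a function of depth.

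Quadratic splines were used in flows by Müller et al. (2019). Lu et al. (2021) showed that combining residual flows with their inverses increases expressiveness by relaxing Lipschitz bounds. Our preprocessing map is also an inverse residual flow, although it serves a different purpose.

### 2.2 Lipschitz Functions and Splines

Anil et al. (2019) proved universality for a class of Lipschitz-constrained networks, and González-Sanz et al. (2026) obtained rates for that class.

The closest work to ours concerns a single spline with free knots. Barrow and Smith (1978) found the sharp $L^2$ constant, and Johnson (1960) studied monosplines of least uniform deviation. We borrow Bernoulli error profiles, knot densities and sign counting from this theory, and we use a quasi-interpolant of de Boor and Fix (1973). The fact that composition preserves a negative Schwarzian derivative is classical in dynamics (Singer, 1978). What we add is its depth-dependent form as an approximation barrier, a construction that meets the barrier exactly, and a way around it.

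## 3 Background

### 3.1 Autoregressive Flows

A map $T$ is *triangular* if $T_t$ depends only on $x_{\le t}$. Its *fibers* are the functions $T_{t,c}(x)=T_t(c,x)$, where $c=x_{<t}$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. A triangular map $F$ whose fibers are increasing $C^1$ bijections defines the density $q_F=\prod_t\varphi(F_t)\,\partial_tF_t$. Conversely, a positive density $p$ with conditionals $p_{t,c}$ arises from its *Knothe–Rosenblatt map*, given by $T_{t,c}(x)=\Phi^{-1}\big(\int_{-\infty}^xp_{t,c}\big)$. With $c$ distributed as $x_{<t}$ under $p$,
$$
\mathrm{KL}(p\,\|\,q_F)=\sum_{t=1}^d\mathbb E_c\,\mathrm{KL}\big(p_{t,c}\,\|\,q_{F_{t,c}}\big).\tag{3.1}
$$

A function $f$ is *$(k,K)$-regular* if it is $C^k$, $K^{-1}\le f'\le K$, and $|f^{(j)}|\le K$ for $2\le j\le k$. A triangular map is $(k,K)$-regular if its fibers are and $\partial_t^jT_t$ is continuous for $0\le j\le k$. On a cube, every $C^k$ triangular map with $\partial_tT_t>0$ is $(k,K)$-regular for some $K$.

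### 3.2 Exact-Lipschitz Flows

The activation FELU equals $x$ for $x>0$, $x+x^2/2$ on $[-1,0]$, and $-1/2$ for $x<-1$. Put
$$
g_\theta(x)=b_2+\sum_{i=1}^Hw_{2,i}\,\mathrm{FELU}(w_{1,i}x+b_{1,i}),\qquad V_H=\{\theta:\mathrm{Lip}(g_\theta)<1\}.
$$
The strict inequality is the usual invertibility condition for residual flows. On $V_H$, normalization by the exact Lipschitz constant leaves $g_\theta$ unchanged. A *block* of hidden size $H$ has components
$$
a_t\big(x_t+g_{\theta_t(x_{<t})}(x_t)\big)+b_t .
$$
Here $a_t>0$ and $b_t$ are constants, and the hypernetwork $\theta_t$ is a ReLU network with values in $V_H$. As in Gopal (2021), its size is unrestricted.

Let $\mathcal E_{N,L}$ be the set of compositions of at most $L$ blocks, all in the same coordinate order, whose hidden sizes sum to at most $N$. We allow $L=\infty$. We study
$$
E_{N,L}(T)=\inf_{F\in\mathcal E_{N,L}}\|F-T\|,\qquad D_{N,L}(p)=\inf_{F\in\mathcal E_{N,L}}\mathrm{KL}(p\,\|\,q_F),
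$$
where $\|F-T\|=\max_t\sup_{[0,1]^d}|F_t-T_t|$.

## 4 Sharp Universality of ELF

For a function of one variable with $f'>0$, define
$$
S_Lf=\frac{f'''}{f'}-\frac32\Big(1-\frac1L\Big)\Big(\frac{f''}{f'}\Big)^2 .
$$
Thus $S_\infty$ is the Schwarzian derivative. Let $\sigma_L=\max(S_Lf,0)$ for $L\ge2$, and let $\sigma_1=|S_1f|$.

### 4.1 Triangular Functions

In Theorem A.1, we show that for every $(3,K)$-regular $T$ on the cube and every $2\le L\le\infty$,
$$
\lim_{N\to\infty}N^3E_{N,L}(T)=\max_{t,c}U_L(T_{t,c}),\qquad U_L(f)=\frac1{72\sqrt3}\Big(\int_0^1(f'\sigma_L)^{1/3}\Big)^3.\tag{4.1}
$$

The key idea of the lower bound is that a composition $F$ of $L$ quadratics satisfies $S_LF\le0$, and each hidden unit can break this inequality at only one point. For the upper bound, $L-1$ narrow blocks absorb all of the third derivative that the inequality allows. One wide block then approximates what remains.

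### 4.2 Distributions

Suppose that $p$ has finite second moments and that its Knothe–Rosenblatt map $T$ is $(3,K)$-regular on $\mathbb R^d$. In Theorem A.2, we show that for $2\le L\le\infty$,
$$
\lim_{N\to\infty}N^4D_{N,L}(p)=\sum_t\mathbb E_c\,W_L(T_{t,c}),\qquad W_L(f)=\frac1{1440}\Big(\int_{\mathbb R}(q_f\,\sigma_L^2)^{1/5}\Big)^5.\tag{4.2}
$$

The lower bound needs only positive $C^2$ conditionals. The constant is positive unless almost all conditionals are Gaussian. Stacking can therefore improve the constant, but never the exponent.

### 4.3 Removing the Barrier

The barrier disappears if the data are first distorted so that the map to be learned has a strongly negative Schwarzian derivative away from a grid. Let $Y=\{\tan(j/n):|j|\le J\}$, where $J$ is the least integer with $\tan(J/n)\ge n^{1/4}$. Define $G$ by
$$
G(0)=0,\qquad G'(y)=\big(1+\lambda\operatorname{dist}(y,Y)\big)^{2^L-1}\tag{4.3}
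$$
on the convex hull of $Y$, and by $G'=1$ elsewhere. Here $n$ is proportional to $N$, and $\lambda$ depends only on $L$ and the regularity bound $K$. Both $G$ and $G^{-1}$ have closed forms.

We apply $G^{-1}$ to each coordinate before the stack. In Theorem A.3, we show that for $(L+2,K)$-regular targets the errors become $O(N^{-L-2})$ uniformly and $O(N^{-2L-2})$ in KL divergence. The key idea is that a composition of $L$ quadratics has $L+2$ parameters, and near $z^{2^L}$ they move the first $L+2$ Taylor coefficients independently.

## 5 Examples

The table gives $U_L/U_1$ for three functions on $[0,1]$. Each has $f'''>0$, so $U_1$ is also the exact constant for one block.

| $f$ | $L=2$ | $L=3$ | general $L$ | $L=\infty$ |
|---|---|---|---|---|
| $e^x$ | $1/4$ | $0$ | $(3-L)_+/(2L)$ | $0$ |
| $-1/(1+x)$ | $1/2$ | $1/3$ | $1/L$ | $0$ |
| $\log(1+x)$ | $5/8$ | $1/2$ | $(L+3)/(4L)$ | $1/4$ |

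Three blocks approximate the exponential with error $o(N^{-3})$, while unlimited depth gains only a factor of four for the logarithm. The mixture of eight Gaussians used by Gopal (2021) has a smooth non-Gaussian first marginal, so $D_{N,\infty}\ge cN^{-4}$ for it, with $c>0$.

## 6 Limitations

Our budget $N$ counts ELF hidden units per coordinate and does not count hypernetwork weights. The lower bounds require a common coordinate order, which is automatic only in one dimension.

For a single block, we determine the constants only within factors of $8$ and $32$ when $f'''$ changes sign. When the constant in (4.1) vanishes, we obtain $o(N^{-3})$ but not the exact order. We prove optimality of the uniform rate in Theorem A.3, but not of its KL rate. Finally, the results concern approximation and give no guarantee on training or sampling time.

## 7 Conclusion and Future Work

We have turned the universality of ELF into exact error asymptotics, and shown that one fixed preprocessing map lets the order of approximation grow with depth. Future work could find the corresponding laws when coordinates are permuted between blocks, and test whether the preprocessing helps under gradient descent.

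## Appendix A: Sharp Universality

Sections A.1–A.3 are one-dimensional. There we write $p=q_f$ for the target and
$$
r=\log\frac{q_F}p=\log\frac{F'}{f'}+\frac{f^2-F^2}2,\qquad \mathrm{KL}(p\,\|\,q_F)=\int p\,(e^r-1-r).\tag{A.1}
$$
The last integrand is nonnegative. The Bernoulli polynomial $B(\tau)=\tau^3-\frac32\tau^2+\frac12\tau$ has extreme values $\pm1/(12\sqrt3)$ on $[0,1]$, and $\int_0^1B'^2=1/20$.

**Definition A.1.** An *$n$-box map* is a function $u\in C^1(\mathbb R)$ with $u'>0$ and $u''=\sum_{i=1}^n\gamma_i1_{I_i}$ almost everywhere. The $I_i$ are bounded nondegenerate intervals, and the $\gamma_i$ may vanish. A family $u_c$, indexed by a compact set, is *continuous* if $u_c(0)$, $u_c'(0)$, the $\gamma_i$ and the endpoints of the $I_i$ are continuous in $c$. A family of $(k,K)$-regular functions is *continuous* if its derivatives of orders $0,\dots,k$ are jointly continuous in $(c,x)$.

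**Lemma A.1.** *A continuous family of $n$-box maps can be written as $u_c(x)=a(x+g_{\theta(c)}(x))$, with $a>0$ constant and $\theta(c)\in V_{n+2}$ continuous.*

*Proof.* The second derivative of $\mathrm{FELU}\big((x-y_1)/(y_1-y_0)\big)$ is $(y_1-y_0)^{-2}1_{(y_0,y_1)}$. Also, $\mathrm{FELU}(x)-\mathrm{FELU}(-1-x)=x+\frac12$. Hence $u_c/a-x$ is a network with $n+2$ units and continuous parameters. If $a\ge\sup_{c,x}u_c'(x)$, its derivative lies in a compact subset of $(-1,0]$. ∎

For a composition $F=u_L\circ\dots\circ u_1$, let $\Psi_\ell=u_\ell\circ\dots\circ u_1$, with $\Psi_0$ the identity. Put $\nu_\ell=\big(\log u_\ell'(\Psi_{\ell-1})\big)'$. Wherever the factors are $C^3$, the chain rule and the identity $S_\infty(u\circ v)=(S_\infty u)(v)\,v'^2+S_\infty v$ give
$$
\frac{F''}{F'}=\sum_\ell\nu_\ell,\qquad S_\infty F=\sum_\ell\frac{u_\ell'''}{u_\ell'}(\Psi_{\ell-1})\,(\Psi_{\ell-1}')^2-\frac32\sum_\ell\nu_\ell^2.\tag{A.2}
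$$
Let $\beta=\frac3{2L}-\frac12$, and let $\Lambda$ be a primitive of $s^{\beta-1}$ on $(0,\infty)$. Then $\Lambda$ is increasing, and
$$
\big(\Lambda(f')\big)''=(f')^\beta S_Lf.\tag{A.3}
$$

**Lemma A.2.** *For $F\in\mathcal E_{N,L}$ in one dimension, there are at most $N$ exceptional points such that $\Lambda(F')$ is concave on every interval whose interior avoids them. If $L=1$, the same holds with "convex" for another set of at most $N$ points.*

*Proof.* The blocks $u_\ell$ are $C^1$ and piecewise quadratic. Away from finitely many breakpoints, (A.2) and Cauchy–Schwarz give
$$
S_LF=\frac3{2L}\Big(\sum\nu_\ell\Big)^2-\frac32\sum\nu_\ell^2\le0 .
$$
At a breakpoint, $(\Lambda(F'))'=(F')^\beta\sum\nu_\ell$ can jump upward only if some $u_\ell''$ does. Each hidden unit adds to $u_\ell''$ a multiple of the indicator of an interval, so it accounts for at most one upward jump. That point has exactly one preimage under $\Psi_{\ell-1}$. If $L=1$, then $\Lambda(F')$ is piecewise linear, and we can count downward jumps in the same way. ∎

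### A.1 1-D Lower Bounds

**Lemma A.3.** *Let $f\in C^3[0,1]$ with $f'>0$. For $2\le L\le\infty$, $\liminf N^3E_{N,L}(f)\ge U_L(f)$. For $L=1$, this holds with $\sigma_1$ replaced by either the positive or the negative part of $S_1f$.*

*Proof.* Choose finitely many disjoint closed intervals $J_i$ and numbers $0<A_i<\min_{J_i}f'S_Lf$. For $\epsilon>0$, define $h_i$ by $A_ih_i^3=72\sqrt3\,\epsilon$. With $\widetilde B$ the $1$-periodic extension of $B$, put
$$
f_\epsilon(x)=f(x)-\tfrac16A_ih_i^3\,\widetilde B(x/h_i)\qquad(x\in J_i).
$$
This function is $C^1$, and its first two derivatives tend uniformly to those of $f$ as $\epsilon\to0$. Its second derivative jumps upward at the multiples of $h_i$, and elsewhere $f_\epsilon'''=f'''-A_i$. By (A.3), there is $\epsilon_0>0$ such that $\Lambda(f_\epsilon')$ is convex on each $J_i$ whenever $\epsilon\le\epsilon_0$.

Suppose $F\in\mathcal E_{N,L}$ and $\|F-f\|<\epsilon\le\epsilon_0$. Since $f-f_\epsilon$ reaches both $\epsilon$ and $-\epsilon$ in each period, $F-f_\epsilon$ alternates in sign at $2|J_i|/h_i-2$ or more points of $J_i$. By the mean value theorem, $F'-f_\epsilon'$ alternates at one point fewer, and so does $\Lambda(F')-\Lambda(f_\epsilon')$.

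The last function therefore shows the sign pattern $+,-,+$ on at least $|J_i|/h_i-3$ intervals with disjoint interiors. A concave function cannot show this pattern, so each interval has an exceptional point in its interior. Thus
$$
N+O(1)\ge(72\sqrt3\,\epsilon)^{-1/3}\sum_iA_i^{1/3}|J_i| .
$$
It follows that $\liminf N^3E_{N,L}\ge\big(\sum_iA_i^{1/3}|J_i|\big)^3/(72\sqrt3)$. Taking the supremum of these lower Riemann sums proves the claim.

For the negative part when $L=1$, reverse the sign of the perturbation and exchange concavity and convexity. ∎

**Lemma A.4.** *Let $f$ be a $C^3$ bijection of $\mathbb R$ with $f'>0$. For $2\le L\le\infty$, $\liminf N^4D_{N,L}(q_f)\ge W_L(f)$. For $L=1$, this holds with $\sigma_1$ replaced by either part of $S_1f$.*

*Proof.* We first note that if $v$ is continuous on a closed interval $I$ and $v''\le-A<0$ as a distribution, then
$$
\int_Iv^2\ge A^2|I|^5/720.\tag{A.4}
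$$
By scaling, take $I=[0,1]$. The function $k=\tau^2(1-\tau)^2/12$ vanishes to second order at both ends, with $\int k=1/360$ and $\int k''^2=1/180$. Hence $\int vk''\le-A/360$, and Cauchy–Schwarz gives (A.4).

Choose finitely many disjoint compact intervals $J_i$ on which $S_Lf>0$, and numbers $0<A_i<\min_{J_i}p\,(S_Lf)^2$. Let $J$ be their union, and fix $0<\eta<1$. It suffices to consider $F\in\mathcal E_{N,L}$ with $\mathrm{KL}=O(N^{-4})$, along a sequence of values of $N$.

By Pinsker's inequality, $\Phi(F)-\Phi(f)=O(N^{-2})$, so $F-f=O(N^{-2})$ on $J$. By (A.1), the subset of $J$ where $|r|>N^{-5/4}$ has measure $O(N^{-3/2})$. Outside this subset,
$$
\zeta=\Lambda(F')-\Lambda(f')\quad\text{satisfies}\quad|\zeta|\le\delta_N:=CN^{-5/4}.
$$

Cut $J$ at the exceptional points, and at no more than $\eta|J|N$ further points, into cells of length at most $1/(\eta N)$. By Lemma A.2 and (A.3), $\zeta$ is concave on each cell.

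Consider a cell $I\subset J_i$ with $|I|\ge\eta/N$. The estimates below are uniform over such cells. By concavity, $I'=\{x\in I:\zeta\ge-\delta_N\}$ is an interval, and its length is $(1-o(1))|I|$. Moreover, $\zeta\le3\delta_N$ on $I'$. Otherwise concavity would give $\zeta>\delta_N$ on half of $I'$, contradicting the bound $O(N^{-3/2})$.

Hence $F'-f'=O(\delta_N)$ on $I'$, and $(f^2-F^2)/2$ varies there by $O(N^{-9/4})$. Also, $\log(F'/f')=(f')^{-\beta}\zeta+O(\zeta^2)$. Fixing $x_I\in I'$, we obtain
$$
r=f'(x_I)^{-\beta}\zeta+\text{const}+O(N^{-9/4})\quad\text{on }I'.
$$
The sum of the first two terms has second derivative at most $-(1-o(1))S_Lf(x_I)$, and the remainder is $o(|I|^2)$. Since $r\to0$ uniformly on $I'$, (A.4) gives, for large $N$,
$$
\int_Ip\,(e^r-1-r)\ge A_i|I|^5/1440 .
$$

The cells shorter than $\eta/N$ contribute only $O(\eta^5N^{-4})$ to $\sum A_i|I|^5$. Hölder's inequality over all cells now gives
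$$
1440\,\mathrm{KL}\ge\frac{\big(\sum_iA_i^{1/5}|J_i|\big)^5}{\big((1+\eta|J|)N+O(1)\big)^4}-O(\eta^5N^{-4}).
$$
Let $N\to\infty$, then $\eta\to0$, and take the supremum over the $J_i$ and $A_i$. For the negative part when $L=1$, use $-\zeta$ and $-r$. ∎

### A.2 1-D Upper Bounds

Given a partition and $v\in C^2$, assign to the cell with midpoint $y$ and length $\Delta$ the point $\big(y,\,v(y)-\Delta^2v''(y)/8\big)$. Join consecutive points by a polygon. On each interior cell, let $Qv$ be the quadratic that has the same value and slope as the polygon at both ends. It exists because the two prescribed tangent lines meet above the midpoint. The operator $Q$ is linear, reproduces quadratics, and produces $C^1$ functions.

**Lemma A.5.** *Let a cell have length $\Delta$, and let its neighbors have lengths in $[(1-\omega)\Delta,(1+\omega)\Delta]$ with $\omega\le\frac12$. Suppose that $v''$ is Lipschitz and $|v'''-A|\le e$ almost everywhere on the three cells. Then, at relative position $\tau$ in the middle cell,*
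$$
\Big|(v-Qv)^{(i)}-\tfrac16A\Delta^{3-i}B^{(i)}(\tau)\Big|\le C\Delta^{3-i}(e+\omega|A|),\qquad i=0,1,
$$
*where $C$ is absolute.*

*Proof.* Rescale the cell to $[0,1]$. Then $v$ is the sum of a quadratic, $Ay^3/6$, and a remainder of $C^2$ norm $O(e)$. The operator $Q$ is uniformly bounded from $C^2$ to $C^1[0,1]$, and $Q(y^3)$ depends smoothly on the two neighboring lengths. When both equal $1$, the polygon has heights $\frac14,-\frac14,\frac94$ at $-\frac12,\frac12,\frac32$. Then $Q(y^3)=\frac32y^2-\frac12y=y^3-B(y)$. ∎

In the next lemma, $\hat\sigma=\sigma_L$ if $L\ge2$, and $\hat\sigma=S_1f$ if $L=1$.

**Lemma A.6.** *Let $f=f_c$ be a continuous family of $(3,K)$-regular functions on $\mathbb R$. Fix $L<\infty$, $R\ge2$ and $0<\eta\le1$. There is an integer $M$ with the following property.*

*Take a sequence of partitions $\xi_0<\dots<\xi_n$, continuous in $c$ and with endpoints independent of $c$. Suppose that the cell lengths tend to $0$ and the ratios of neighboring lengths tend to $1$, uniformly. Then eventually there is a composition $F$ of $L-1$ continuous families of $M$-box maps, followed by one of $(n+M+1)$-box maps, such that for $i=0,1$, on every cell,*
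$$
|(f-F)^{(i)}|\le C_Kh^{3-i},\tag{A.5}
$$
$$
(f-F)^{(i)}=f'h^{3-i}\Big(\tfrac16\hat\sigma B^{(i)}(\tau)+O(\eta)+o(1)\Big)\quad\text{if }|x|\le R-1.\tag{A.6}
$$
*Here $h$ is the cell length and $\tau$ is the relative position of $x$. The constant in $O(\eta)$ is absolute, and $o(1)$ is uniform. If $[\xi_0,\xi_n]\supset[-R,R]$, then $F$ is affine on each side of $[\xi_0,\xi_n]$.*

*Proof.* *The narrow blocks.* Suppose $L\ge2$. Define $b\ge0$ by $3b^2=\max(-S_Lf,0)$, and set
$$
\nu_1^*=\frac{f''}{Lf'}+b,\qquad\nu_2^*=\frac{f''}{Lf'}-b,\qquad\nu_\ell^*=\frac{f''}{Lf'}\quad(2<\ell\le L).
$$
These functions are jointly continuous, and
$$
\sum\nu_\ell^*=\frac{f''}{f'},\qquad S_\infty f+\frac32\sum(\nu_\ell^*)^2=S_Lf+3b^2=\sigma_L.\tag{A.7}
$$

Let $x_0,\dots,x_M$ be the uniform grid on $[-R,R]$, and let $Z_\ell(x)=\exp\int_{-R}^x\nu_\ell^*$. We define $u_1,\dots,u_{L-1}$ in turn. Set $u_\ell(0)=0$, and let $u_\ell'$ be piecewise linear with value $Z_\ell(x_k)$ at $\Psi_{\ell-1}(x_k)$ and constant beyond the extreme knots. These are continuous families of $M$-box maps. On $(x_k,x_{k+1})$,
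$$
\nu_\ell(x)=\frac{Z_\ell(x_{k+1})-Z_\ell(x_k)}{\Psi_{\ell-1}(x_{k+1})-\Psi_{\ell-1}(x_k)}\cdot\frac{\Psi_{\ell-1}'(x)}{u_\ell'(\Psi_{\ell-1}(x))}.
$$
As $M\to\infty$, we have $u_\ell'(\Psi_{\ell-1})\to Z_\ell$ and $\Psi_{\ell-1}'\to\prod_{j<\ell}Z_j$, uniformly in $c$ and $|x|\le R$. Hence $\nu_\ell\to\nu_\ell^*$ uniformly off the grid.

Put $\psi=\Psi_{L-1}$ and $u=f\circ\psi^{-1}$. Apply (A.2) to $f=u\circ u_{L-1}\circ\dots\circ u_1$. The first identity gives $\nu_L\to\nu_L^*$. The second gives, off the grid,
$$
u'''(\psi)\,\psi'^3=f'\tilde\sigma,\qquad\tilde\sigma=S_\infty f+\frac32\sum_{\ell=1}^L\nu_\ell^2.\tag{A.8}
$$
By (A.7), we can fix $M$ so that $|\tilde\sigma-\hat\sigma|\le\eta$ on $[-R,R]$. Outside this interval $\psi$ is affine and $\tilde\sigma=f'''/f'$. Thus $|\tilde\sigma|\le C_K$ everywhere. If $L=1$, we simply take $\psi$ to be the identity, $M=0$ and $\tilde\sigma=\hat\sigma$.

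*The wide block.* The function $u$ is $C^1$, and $u''$ has jumps $j_k$ only at the points $\psi(x_k)$. Let
$$
s_0(y)=\tfrac12\sum_kj_k\,(y-\psi(x_k))_+^2,\qquad v=u-s_0.
$$
Then $v''$ is jointly continuous and Lipschitz in $y$, and $v'''=u'''$ almost everywhere. Extend the partition by repeating each end cell once. Put $s=s_0+Qv$ on the knots $\psi(\xi_j)$, and $F=s\circ\psi$. Then $f-F=(v-Qv)\circ\psi$.

Since $\log\psi'$ is Lipschitz, a cell of length $h$ at $x$ has an image of length $(1+o(1))\psi'(x)h$, and relative positions change by $o(1)$. Now use (A.8) and Lemma A.5. The choice $A=0$ gives (A.5). The choice $A=(f'\hat\sigma/\psi'^3)(x)$, with $e=(f'/\psi'^3)(x)(\eta+o(1))$, gives (A.6).

By (A.5), eventually $s'>0$ on $[\psi(\xi_0),\psi(\xi_n)]$. Extend $s$ by its tangent lines. Its second derivative uses one interval for each cell and at most one for each $x_k$, all continuous in $c$. ∎

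**Lemma A.7.** *Suppose $f',F'\in[1/(2K),2K]$ on $\mathbb R$, $f(\mu)=0$ and $|F(\mu)|\le1$. For every $k$, the region $|x-\mu|>\log n$ contributes at most $C_{K,k}n^{-k}$ to the integral in (A.1).*

*Proof.* Both densities are at most $Ce^{-(x-\mu)^2/C}$, and $|r|\le C(1+(x-\mu)^2)$. The integrand equals $q_F-p-pr$. ∎

Fix $L<\infty$. A *standard composition with budget $N$* consists of $L-1$ maps with $\lfloor\sqrt N\rfloor$ boxes each, followed by one map with $N-2L-(L-1)\lfloor\sqrt N\rfloor$ boxes. By Lemma A.1, it belongs to $\mathcal E_{N,L}$. For large $N$, the maps of Lemma A.6 have this form with $n=(1-o(1))N$.

**Lemma A.8.** *For a continuous family of $(3,K)$-regular functions on $\mathbb R$, there are continuous families of standard compositions whose uniform error on $[0,1]$ is at most $(\max_cU_L(f_c)+o(1))N^{-3}$.*

*Proof.* Fix $\delta>0$. Let $\rho=(f'\sigma_L+\delta)^{1/3}/Z_c$, normalized to have integral $1$ on $[0,1]$. Partition $[0,1]$ into $n$ cells of equal $\rho$-mass, so that $h=(1+o(1))/(n\rho)$ uniformly. By (A.6) with $R=2$,
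$$
n^3|f-F|\le Z_c^3\Big(\frac1{72\sqrt3}+\frac{CK\eta}\delta+o(1)\Big).
$$
Let $N\to\infty$, then $\eta\to0$, then $\delta\to0$. ∎

**Lemma A.9.** *Let $f$ be $(3,K)$-regular on $\mathbb R$, and let $e_N$ be the infimum of $\mathrm{KL}(q_f\,\|\,q_F)$ over standard compositions with budget $N$. Then $\limsup N^4e_N\le W_L(f)$. Further, $N^4e_N\le C$ for $N\ge N_0$, where $C$ and $N_0$ depend only on $K$ and $L$.*

*Proof.* By translation, assume $f(0)=0$. Fix $\delta>0$ and take the probability density
$$
\rho=Z^{-1}\Big((p\sigma_L^2)^{1/5}+\frac\delta{1+x^2}\Big).
$$
Divide $\mathbb R$ into $n$ cells of equal $\rho$-mass, and keep those meeting $[-\log n,\log n]$. The function $(1+x^2)\rho$ is continuous and positive, with positive limits at infinity. Hence the retained cells satisfy $h=(1+o(1))/(n\rho)=O(n^{-1}\log^2n)$ uniformly, and Lemma A.6 applies.

By Lemma A.7, the tails contribute $o(n^{-4})$. On the retained cells, $|f|h\to0$, so (A.5) gives $|r|\le C_Kh^2$. For $|x|\le R-1$, (A.6) gives
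$$
r=-h^2\big(\tfrac16\hat\sigma B'(\tau)+O(\eta)+o(1)\big).
$$
Since $e^r-1-r=(\frac12+o(1))r^2$ and $\frac12\int_0^1(B'/6)^2=\frac1{1440}$, summing over the cells yields
$$
\limsup N^4e_N\le\frac1{1440}\int\frac{p\sigma_L^2}{\rho^4}+C_K\eta\int\frac p{\rho^4}+C_K\int_{|x|>R-1}\frac p{\rho^4}.
$$
The first integral is at most $Z^5$, and $p\rho^{-4}$ is integrable. Let $\eta\to0$ and $R\to\infty$, and then $\delta\to0$.

For the last claim, take the narrow blocks to be identities and $\rho=1/(\pi(1+x^2))$. Lemma A.5 with $A=0$ and $e=K$ gives (A.5). The same estimates then hold with constants and thresholds that depend on $f$ only through $K$. ∎

### A.3 1-D Approximation after Preprocessing

Fix $2\le L<\infty$ and let $m=2^L$. For $b=(\alpha,b_0,\dots,b_L)$, define
$$
P_b(z)=\alpha\Big(\cdots\big((z+b_0)^2+b_1\big)^2\cdots+b_{L-1}\Big)^2+b_L,
$$
with $L$ squarings. At $b^*=(1,0,\dots,0)$, this is $z^m$.

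**Lemma A.10.** *There is $\epsilon_L>0$ with the following property. Suppose $0<e\le\epsilon_L$ and $\|g-z^m\|_{C^{L+2}[1,1+e]}\le\epsilon_L$. Then there is $b$, depending continuously on $g$, such that:*

1. *$P_b$ and $g$ have the same value and slope at $1$ and at $1+e$;*
2. *on $[1,1+e]$, $P_b$ is a composition of $L$ quadratics with positive derivatives;*
3. *$|(P_b-g)^{(i)}|\le C_Le^{L+2-i}$ on $[1,1+e]$ for $i=0,1$.*

*Proof.* At $b^*$,
$$
\partial_\alpha P_b=z^m,\qquad\partial_{b_i}P_b=2^{L-i}z^{m-2^i}\quad(0\le i\le L).
$$
These are $L+2$ monomials with distinct exponents. Their derivatives of orders $0,\dots,L+1$ at $z=1$ form a nonsingular matrix, since the matrix of falling factorials reduces to a Vandermonde matrix.

Let $\mathcal J_e(g)\in\mathbb R^{L+2}$ list the Newton divided differences of $g$ at the nodes $1$, repeated $L$ times, and $1+e$, repeated twice. At $e=0$ these are Taylor coefficients. The polynomial map $(b,e)\mapsto(\mathcal J_e(P_b),e)$ therefore has an invertible derivative at $(b^*,0)$.

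By the mean value theorem for divided differences, $\mathcal J_e(g)=\mathcal J_0(z^m)+O(\epsilon_L)$. For small $\epsilon_L$, the inverse function theorem gives $b$ near $b^*$, continuous in $g$, with $\mathcal J_e(P_b)=\mathcal J_e(g)$.

Property 1 follows because $L\ge2$. Property 2 holds because every quantity being squared is near $1$. Finally, $P_b-g$ has $L+2$ zeros counted with multiplicity and a bounded derivative of order $L+2$, so Rolle's theorem gives property 3. ∎

**Lemma A.11.** *There is $\lambda=\lambda(K,L)$ such that the following holds for $n\ge n_0(K,L)$. The map $G$ of (4.3) is a composition of $L$ maps with $7n$ boxes each, and $1\le G'\le2$. For every $(L+2,K)$-regular $f$ on $\mathbb R$, there is another such composition $F$ with*
$$
\big|(F\circ G^{-1}-f)^{(i)}(x)\big|\le C_{K,L}\Big(\frac{1+x^2}n\Big)^{L+2-i}\qquad(|x|\le n^{1/4},\ i=0,1),\tag{A.9}
$$
*and with $(F\circ G^{-1})'\in[1/(2K),2K]$ on $\mathbb R$. A continuous family of targets gives continuous families of factors.*

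*Proof.* Cut each interval between consecutive points of $Y$ in half. There are at most $2\pi n<7n$ half-cells. A half-cell at $y$ has length $h\le C(1+y^2)/n\le C'n^{-1/2}$. In particular, $1\le G'\le2$ for fixed $\lambda$ and large $n$.

Take a half-cell, let $y_0$ be its endpoint in $Y$, and put $x_0=G(y_0)$. With the upper sign if $y_0$ is the left endpoint and the lower sign otherwise,
$$
G(y)=x_0\pm\frac{z^m-1}{m\lambda},\qquad z=1\pm\lambda(y-y_0)\in[1,1+\lambda h].
$$
Define
$$
\Gamma(w)=1\pm\frac{m\lambda}{f'(x_0)}\Big(f\Big(x_0\pm\frac{w-1}{m\lambda}\Big)-f(x_0)\Big).
$$
Then $\Gamma(1)=\Gamma'(1)=1$, and $|\Gamma^{(k)}|\le K^2/\lambda$ for $2\le k\le L+2$ when $\lambda\ge1$. So $g(z)=\Gamma(z^m)$ satisfies the hypotheses of Lemma A.10 with $e=\lambda h$, once $\lambda$ and then $n$ are large. With the resulting $b$, set
$$
F(y)=f(x_0)\pm\frac{f'(x_0)}{m\lambda}\big(P_b(z)-1\big).
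$$
The same formula with $g$ in place of $P_b$ gives $f\circ G$. Thus $F$ matches the value and slope of $f\circ G$ at both ends, and $|(F-f\circ G)^{(i)}|\le Ch^{L+2-i}$.

Since $f\circ G$ is $C^1$, the pieces join to a $C^1$ function, which we extend by its tangent lines. Using $|y|\le|G(y)|$, we obtain (A.9) and the bounds on the derivative.

It remains to factor $F$ globally. On each half-cell, $F=q_L\circ\dots\circ q_1$ for quadratics with positive derivatives. For the lower sign, this is seen by conjugating each factor by $x\mapsto-x$.

For $1\le\ell<L$, define $\Psi_\ell$ on each half-cell as an increasing affine function of $q_\ell\circ\dots\circ q_1$. Start with value $0$ and slope $1$ at the leftmost point, and choose the affine functions from left to right so that $\Psi_\ell$ is $C^1$. Extend it by its tangent lines. Let $\Psi_0$ be the identity and $\Psi_L=F$.

Each $\Psi_\ell\circ\Psi_{\ell-1}^{-1}$ is $C^1$, has positive derivative, is quadratic on the image of each half-cell, and is affine outside. It is therefore a $7n$-box map. Every step is continuous in $c$, and the same argument factors $G$. ∎

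### A.4 Higher Dimensions

**Lemma A.12.** *Fix box counts $n_1,\dots,n_L$, and consider stacks with hidden sizes $n_\ell+2$.*

1. *Suppose that, for each $t$, the fibers of a triangular map over a compact rectangle are compositions of continuous families with these box counts. Then the map is a uniform limit of such stacks on that rectangle.*
2. *Suppose that $p$ has finite second moments and $(1,K)$-regular Knothe–Rosenblatt fibers. Let $e_t(c)$ be the infimum of $\mathrm{KL}(p_{t,c}\,\|\,q_F)$ over compositions with these box counts. Then the infimum of $\mathrm{KL}(p\,\|\,q_F)$ over such stacks is at most $\sum_t\mathbb E_c\,e_t(c)$.*

*Proof.* The set $V_H$ is open, because $g_\theta'$ depends continuously on $\theta$ in the supremum norm. It contracts to $0$: first scale $(w_2,b_2)$ to zero, and then $(w_1,b_1)$.

Suppose we are given scales $a_{\ell,t}>0$ and continuous, compactly supported maps $\vartheta_{\ell,t}:\mathbb R^{t-1}\to V_{n_\ell+2}$. We claim that some stack uses, at every input $x$, parameters uniformly close to $\vartheta_{\ell,t}(x_{<t})$.

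Build the blocks in order. The first $\ell-1$ blocks act on $x_{<t}$ by a continuous bijection $\Xi$ of $\mathbb R^{t-1}$, which is a homeomorphism by invariance of domain. So $\vartheta_{\ell,t}\circ\Xi^{-1}$ is continuous with compact support. It is a uniform limit on $\mathbb R^{t-1}$ of continuous piecewise affine maps with finitely many pieces, and every such map is a ReLU network (Arora et al., 2018). Close enough approximations take values in $V_{n_\ell+2}$. This proves the claim.

For part 1, Lemma A.1 gives continuous parameters on the rectangle. Extend them by the nearest-point projection, contract them to $0$ away from the rectangle, and apply the claim.

For part 2, fix $t$. The divergence $\mathrm{KL}(p_{t,c}\,\|\,q_F)$ is continuous in the parameters of $F$. On compact parameter sets it is bounded by
$$
C\Big(1+\int x^2p_{t,c}\Big),\tag{A.10}
$$
which is integrable in $c$. By separability, $e_t(c)$ is an infimum over a countable list of compositions that does not depend on $c$. By dominated convergence, for any $\epsilon>0$ some finite sublist $F_1,\dots,F_k$ satisfies
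$$
\mathbb E_c\min_{j\le k}\mathrm{KL}(p_{t,c}\,\|\,q_{F_j})\le\mathbb E_c\,e_t+\epsilon .
$$
Lemma A.1 represents these compositions with common scales. Choose a path $\gamma:[0,k]\to\prod_\ell V_{n_\ell+2}$ such that $\gamma(0)=0$ and $\gamma(j)$ is the parameter of $F_j$.

By Lusin's theorem, there is a continuous, compactly supported $\chi:\mathbb R^{t-1}\to[0,k]$ that equals the least minimizing index outside a set of arbitrarily small probability. Since the path is compact, (A.10) makes the contribution of that set arbitrarily small. Apply the claim to $\gamma\circ\chi$, and conclude by dominated convergence and (3.1). ∎

A continuous family of $(k,K)$-regular functions on $[0,1]$ extends to one on $\mathbb R$, with a larger bound depending only on $k$ and $K$. To see this, continue $\log f'$ past each endpoint by its Taylor polynomial of degree $k-1$ times a fixed cutoff.

**Theorem A.1.** *Let $T$ be $(3,K)$-regular on $[0,1]^d$. For $2\le L\le\infty$,*
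$$
\lim_{N\to\infty}N^3E_{N,L}(T)=\max_{t,c}U_L(T_{t,c}).
$$
*For $L=1$, the upper limit is at most the right side, and the lower limit is at least $1/8$ of it. Equality also holds for $L=1$ if the third derivative of each fiber has one sign.*

*Proof.* Every fiber of a stack is a one-dimensional stack of the same size, so Lemma A.3 gives the lower bounds. For $L=1$, one of the two parts of $S_1f$ carries at least half of the integral in (4.1).

For finite $L$, the upper bound follows from Lemma A.8 and Lemma A.12(1). For $L=\infty$, use $E_{N,\infty}\le E_{N,L}$ and the convergence $U_L\to U_\infty$, which is uniform over the fibers. ∎

Every continuous increasing triangular map is a uniform limit of regular ones on the cube: mollify it and add a small multiple of the identity. Theorem A.1 therefore contains the universality of ELF-AR.

**Theorem A.2.** *Let $p$ be a density whose conditionals $p_{t,c}$ are positive and $C^2$, with Knothe–Rosenblatt map $T$. Put $\mathcal W_L=\sum_t\mathbb E_c\,W_L(T_{t,c})$.*

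1. *For $2\le L\le\infty$, $\liminf N^4D_{N,L}(p)\ge\mathcal W_L$. For $L=1$, the lower limit is at least $\mathcal W_1/32$.*
2. *$\mathcal W_L\ge\mathcal W_\infty>0$, unless $p_{t,c}$ is Gaussian for every $t$ and almost every $c$.*
3. *If $p$ has finite second moments and $T$ is $(3,K)$-regular on $\mathbb R^d$, then $\limsup N^4D_{N,L}(p)\le\mathcal W_L<\infty$ for $1\le L\le\infty$. In particular, (4.2) holds.*

*Proof.* For part 1, apply (3.1), Fatou's lemma and Lemma A.4 to any sequence of stacks. The factor $1/32$ arises as the factor $1/8$ did above.

For part 2, note that $\sigma_L\ge\sigma_\infty$. If $W_\infty(f)=0$, then $S_\infty f\le0$ on $\mathbb R$, so $(f')^{-1/2}$ is convex by (A.3). If this convex function were not constant, it would grow at least linearly in one direction. Then $f'=O(x^{-2})$ in that direction, and $f$ would not be onto $\mathbb R$. So $f$ is affine and $q_f$ is Gaussian.

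For part 3 with finite $L$, apply Lemma A.12(2) to standard compositions. The uniform bound in Lemma A.9 allows the upper limit to pass inside the expectation. Further, $W_L(T_{t,c})\le C_K$ for all $L$, $t$ and $c$. Hence $\mathcal W_L\to\mathcal W_\infty$ by dominated convergence, which settles $L=\infty$. ∎

**Theorem A.3.** *Fix $2\le L<\infty$ and $K\ge2$. For all large $N$, there is a map $G$ of the form (4.3), depending only on $N$, $L$ and $K$ and applied elementwise, with the following properties.*

1. *For every $(L+2,K)$-regular $T$ on $[0,1]^d$,*
$$
\inf_{F\in\mathcal E_{N,L}}\|F\circ G^{-1}-T\|\le C_{K,L}N^{-L-2}.
$$
2. *If $p$ has finite moments of all orders and an $(L+2,K)$-regular Knothe–Rosenblatt map on $\mathbb R^d$, then*
$$
\inf_{F\in\mathcal E_{N,L}}\mathrm{KL}(p\,\|\,q_{F\circ G^{-1}})\le C_{p,K,L}N^{-2L-2}.
$$

*The rate in part 1 is optimal: for any increasing homeomorphism $G$ of $\mathbb R$, some target in that class has error at least $c_LN^{-L-2}$, where $c_L>0$.*

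*Proof.* Take the largest $n$ with $L(7n+2)\le N$. Choose $\lambda$ in Lemma A.11 for the regularity bound obtained after extending fibers to $\mathbb R$.

For part 1, apply Lemma A.11 to the families $T_{t,G(c)}$. Then apply Lemma A.12(1) on the rectangle $G^{-1}([0,1]^d)$.

For part 2, consider a fiber $f=T_{t,c}$, and let $\mu=f^{-1}(0)$ be its median. If $|\mu|\le n^{1/4}/2$, take $F$ from Lemma A.11. For $|x-\mu|\le\log n$, we have $|f|\le K\log n$ and $(1+x^2)/n\le2n^{-1/2}$. So (A.9) bounds the log ratio (A.1) of $F\circ G^{-1}$ by $C((1+x^2)/n)^{L+1}$. With Lemma A.7, this gives
$$
\mathrm{KL}(p_{t,c}\,\|\,q_{F\circ G^{-1}})\le Cn^{-2L-2}\int(1+x^2)^{2L+2}p_{t,c}.
$$
If $|\mu|>n^{1/4}/2$, take $F=G$. The model is then standard normal, and
$$
\mathrm{KL}(p_{t,c}\,\|\,\varphi)\le C(1+\mu^2)\le C'n^{-2L-2}|\mu|^{8L+10}.
$$
Both bounds are integrable in $c$, because a conditional median satisfies $\mathbb E|\mu|^k\le2\,\mathbb E|x_t|^k$.

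Now apply Lemma A.12(2) to the law of $G^{-1}(x)$. It has finite second moments, and its fibers $f\circ G$ are $(1,2K)$-regular. Since KL divergence is invariant under the bijection $G$, part 2 follows.

For optimality, it suffices to consider the first coordinate. Let
$$
M=(4N+1)(2^L+1),\qquad\epsilon=\tfrac12(\pi M)^{-L-2}.
$$
Both $f_0(x)=x$ and $f_1(x)=x+\epsilon\cos(\pi Mx)$ are $(L+2,2)$-regular. Suppose that $F_0\circ G^{-1}$ and $F_1\circ G^{-1}$ approximate them with errors less than $\epsilon/2$. Then $F_1-F_0$ alternates in sign at the $M+1$ points $G^{-1}(j/M)$, $0\le j\le M$.

Each stack has at most $2N$ breakpoints, so $F_1-F_0$ has at most $4N+1$ polynomial pieces, each of degree at most $2^L$. A piece contains at most $2^L+1$ of the alternation points. There are thus at most $M$ such points, a contradiction. ∎
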